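# Elementary Proofs for Scalable Utility-Aware Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A calibration metric is useful only if it can be estimated from a reasonable amount of data. Hegazy, Jordan, and Dieuleveut showed that utility calibration meets this requirement even with many classes. Their proofs import the inequalities of Doob, McDiarmid, Maurer, and Dvoretzky–Kiefer–Wolfowitz–Massart, together with pseudo-dimension theory. We prove the same guarantees without any of these tools. A one-step recursion for the hyperbolic cosine handles a single utility, a direct count handles linear and rank-based utilities, and Jensen's inequality handles the rest. All stated rates are preserved, and two constants improve. We also derive their two decision-theoretic guarantees from one inequality, which sharpens the bound on the distance to calibration.

## 1 INTRODUCTION

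A user who acts on a probabilistic prediction can also use it to forecast the resulting reward. Utility calibration, introduced by Hegazy et al. (2025), measures how far this forecast can be trusted. Formally, let $(X,Y)\sim D$, where $Y$ takes values in the canonical basis $\mathcal Y=\{e_1,\dots,e_C\}$ of $\mathbb R^C$. Fix a predictor $f$ with values in the simplex $\Delta^{C-1}$. For a utility $u:\Delta^{C-1}\times\mathcal Y\to[-1,1]$, the realized utility, predicted utility, and residual are
$$
U_u=u(f(X),Y),\qquad V_u=\sum_{j=1}^C f(X)_j\,u(f(X),e_j),\qquad A_u=U_u-V_u\in[-2,2].
$$

**Definition 1.1 (Utility Calibration Error).** With $I$ ranging over the closed subintervals of $[-1,1]$,
$$
\mathrm{UC}(f,u)=\sup_I\big|\mathbb E[A_u\mathbb 1\{V_u\in I\}]\big|.
$$
The estimator $\widehat{\mathrm{UC}}(f,u;S)$ replaces the expectation by the average over a sample $S=(Z_1,\dots,Z_n)\sim D^n$, where $Z_i=(X_i,Y_i)$.

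The main result of Hegazy et al. is that this error can be evaluated at scale. They spread it over several statements: an estimation lemma, corollaries for linear and rank-based utilities, and their two theorems, on Rademacher complexity and on the distribution of errors over sampled utilities. We collect these in Theorem 4.1 and prove each from first principles.

**Contributions and outline:** Section 2 reviews the existing proofs and the origins of our tools. Section 3 introduces the utility classes and revisits the decision-theoretic guarantees. Section 4 states the main theorem and explains what each simplification removes. Complete proofs are in the appendix. We do not treat the patching algorithm of Hegazy et al., and we bypass their auxiliary pseudo-dimension estimates.

**Notation:** We write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$, and $\mathbf 1$ is the all-ones vector. The signs $\sigma_1,\dots,\sigma_n$ are uniform, independent, and independent of the data. The Rademacher complexity of a class $\mathcal F$ is $\mathfrak R_n(\mathcal F)=\mathbb E\sup_{g\in\mathcal F}\frac1n\sum_i\sigma_ig(Z_i)$. As in the source, suprema over an arbitrary utility class are assumed measurable. For a single utility and for the linear and rank-based classes this is automatic, since rational parameters suffice.

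## 2 RELATED WORK

We discuss the existing proofs, the general results that could replace them, and the classical ideas we use.

First, **existing proofs** begin with Rossellini et al. (2025), who introduced the binary version of Definition 1.1 as Cutoff calibration. They established its $n^{-1/2}$ estimation rate and its decision-theoretic properties. Hegazy et al. (2025), the closest work to ours, extended these to utilities and added the results on classes. Futami et al. (2026) give a hierarchical variant, with an estimation bound of the same form for finite classes.

Second, **general empirical-process results** imply several of these guarantees, at the cost of longer proofs. Chaining and packing estimates give uniform convergence without logarithmic factors; see Alon et al. (2026) for an account and a recent extension. The sharp Dvoretzky–Kiefer–Wolfowitz (DKW) inequality of Massart (1990) has a shorter proof by Reeve (2024), which uses a reverse martingale, Doob's inequality, and a saddle-point lemma. We need none of these results.

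Finally, our **elementary tools** are classical.

- Symmetrization followed by counting is due to Vapnik and Chervonenkis (1971). We use the convex form of symmetrization (van der Vaart and Wellner, 1996, Section 2.3), which Portier (2026) also uses to avoid concentration theorems.
- The count of hyperplane cells is Schläfli's; see Cover (1965).
- The recursion in Lemma A.2 is that of Lindley (1952), and Kingman (1962) analyzed it by squaring. The conclusion of the lemma also follows from Lévy's reflection inequality.
- The convexity argument in Appendix B.3 is the usual proof of Kahane's contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4).
- Pinelis (1994) used the hyperbolic cosine of a norm to obtain tail bounds.
- The calibration of isotonic regression goes back at least to Barlow et al. (1972), and integrating over decision thresholds follows Schervish (1989).
- The range of cumulative residuals is the Kuiper statistic of Arrieta-Ibarra et al. (2022).

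Our contribution is the shorter route that these tools provide.

## 3 UTILITY CALIBRATION (UC)

### 3.1 Decision-Theoretic Guarantees

Fix $u$ and drop it from the subscripts. A user who thresholds a score $G$ at $t$ incurs the risk
$$
R_{\rm util}(G;t)=\mathbb E\big[\,|U-t|\,\mathbb 1\{\mathbb 1\{G\ge t\}\ne\mathbb 1\{U\ge t\}\}\big].
$$

**Proposition 3.1 (Risk Gap).** For every $t\in[-1,1]$ and every monotone $h:[-1,1]\to[-1,1]$,
$$
R_{\rm util}(V;t)-R_{\rm util}(h(V);t)\le2\,\mathrm{UC}(f,u).
$$
If $h$ is nondecreasing, the factor $2$ can be dropped.

Next, call $G=g(X)\in[-1,1]$ *calibrated* if $\mathbb E[U\mid G]=G$. Let $\mathrm{DCU}(f,u)$ be the infimum of $\mathbb E|G-V|$ over calibrated $G$.

**Proposition 3.2 (Distance to Calibration).** There is a nondecreasing $h$ such that $G=h(V)$ is calibrated and $\mathbb E(G-V)^2\le2\,\mathrm{UC}(f,u)$. In particular,
$$
\mathrm{DCU}(f,u)\le\sqrt{2\,\mathrm{UC}(f,u)}.
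$$

These statements imply Propositions 3.1 and 3.2 of Hegazy et al., whose second bound is $\sqrt{8\,\mathrm{UC}}+\mathrm{UC}$. Their binning argument for it is already elementary, so the gain here is mainly in strength. The constant $\sqrt2$ cannot be lowered: if $V\equiv1$ and $U\equiv-1$, then $\mathrm{UC}=\mathrm{DCU}=2$.

### 3.2 Classes of Utilities

**Example 3.3 (Linear and Rank-Based Utilities).** Fix a measurable map $r:\Delta^{C-1}\times[C]\to[C]$, and consider the utilities
$$
u_a(p,e_j)=a_{r(p,j)},\qquad a\in[-1,1]^C.
$$
The choice $r(p,j)=j$ gives the linear class $\mathcal U_{\rm lin}$. Taking $r(p,j)$ to be the rank of $p_j$ among the coordinates of $p$ gives $\mathcal U_{\rm rank}$. Any rule for ties is allowed; a random tie-break is treated as part of the data point.

To a general class $\mathcal U$ we associate the function classes
$$
\mathcal G_{\mathcal U}=\big\{A_u\mathbb 1\{V_u\in I\}\big\}_{u,I},\qquad
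\mathcal P_j(\mathcal U)=\big\{u(f(X),e_j)\mathbb 1\{V_u\in I\}\big\}_{u,I}\quad(j\in[C]),
$$
where $u\in\mathcal U$ and $I$ is a closed subinterval of $[-1,1]$.

## 4 SCALABLE EVALUATION BY ELEMENTARY MEANS

Evaluating a class raises two statistical questions. The first is the size of the uniform estimation error
$$
\mathrm{Err}(\mathcal U)=\sup_{u\in\mathcal U}\big|\widehat{\mathrm{UC}}(f,u;S)-\mathrm{UC}(f,u)\big|.
$$
The second concerns utilities $u_1,\dots,u_M$ drawn independently from a distribution $\mathcal D_{\mathcal U}$ on $\mathcal U$. One wants the empirical distribution function (eCDF) of their estimated errors to be close to the true distribution function:
$$
\widehat F(x)=\frac1M\sum_{m=1}^M\mathbb 1\{\widehat{\mathrm{UC}}(f,u_m;S)\le x\},\qquad
F(x)=\mathbb P_{u\sim\mathcal D_{\mathcal U}}\{\mathrm{UC}(f,u)\le x\}.
$$

**Theorem 4.1 (Scalable Evaluation).** Let $D$ and $f$ be arbitrary, and let $\delta\in(0,1)$.

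**(i) One utility.** For every $u$, with probability at least $1-\delta$,
$$
\mathrm{Err}(\{u\})\le\sqrt{\frac{128\log(2/\delta)}{n}}.
$$
The estimator is computable in time $O(n\log n+nT_{\rm eval})$, where $T_{\rm eval}$ is the cost of evaluating $f$ and $u$ at one sample point.

**(ii) Linear and rank-based utilities.** For $\mathcal U\in\{\mathcal U_{\rm lin},\mathcal U_{\rm rank}\}$ and $n\ge C$, with probability at least $1-\delta$,
$$
\mathrm{Err}(\mathcal U)\le\sqrt{\frac{128\,\big(C\log(2en/C)+\log(1/\delta)\big)}{n}}.
$$

**(iii) General classes.** For every $\mathcal U$,
$$
\mathfrak R_n(\mathcal G_{\mathcal U})\le\sum_{j=1}^C\mathfrak R_n(\mathcal P_j(\mathcal U)).
$$

**(iv) The eCDF.** Suppose that $\mathrm{Err}(\mathcal U)\le\varepsilon_{\rm stat}$ with probability at least $1-\delta_S$. Then, with probability at least $1-\delta_S-\delta$,
$$
\|F-\widehat F\|_{L^2([0,2])}\le\sqrt{\varepsilon_{\rm stat}}+\sqrt{\frac{\log(2/\delta)}{M}}.
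$$

In words, one utility can be audited with a sample size independent of $C$. All linear or rank-based utilities can be audited to accuracy $\varepsilon$ with $\widetilde O((C+\log(1/\delta))/\varepsilon^2)$ samples, so these classes are interactively measurable in the sense of Hegazy et al.

The table compares the two sets of proofs. Every step in its last column is proved in the appendix.

| Part | Statement in Hegazy et al. | Results imported there | Argument here |
|---|---|---|---|
| (i) | Lemma 3.3 | Symmetrization, McDiarmid's inequality, Doob's maximal inequality | Symmetrization and a recursion for $\cosh$ |
| (ii) | Corollaries B.9–B.10 | Goldberg–Jerrum theorem, uniform convergence under bounded pseudo-dimension | The same symmetrization, and a count of hyperplane cells |
| (iii) | Theorem B.4 | Maurer's vector-contraction inequality | A convex function on a cube is largest at a vertex |
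| (iv) | Theorem B.11 | DKW inequality with Massart's constant | Jensen's inequality for $\cosh\sqrt{x}$ |

In parts (ii)–(iv), the imported theorem solves a harder problem than the one at hand. In (ii), the residual is linear in the payoff vector, so only $2^C$ payoffs matter once the thresholded set is fixed. In (iii), the map being contracted is linear, so its coordinates separate. In (iv), only an $L^2$ norm is required, and pointwise exponential moments control it with exactly the constant that DKW would give.

Part (iii) removes a factor $2$ from the original statement, and part (iv) replaces $\sqrt{2\varepsilon_{\rm stat}}$ by $\sqrt{\varepsilon_{\rm stat}}$. The source states (i) and (ii) without explicit constants. Its proof of (i) ends with a smaller coefficient of $\log(1/\delta)$ than ours, and Remark B.1 recovers that as well.

In conclusion, the scalability of utility calibration rests on convexity, Markov's inequality, and two short inductions.

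## References

N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

I. Arrieta-Ibarra, P. Gujral, J. Tannen, M. Tygert, and C. Xu. Metrics of calibration for probabilistic predictions. *Journal of Machine Learning Research*, 23(351), 2022.

R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14, 1965.

F. Futami, J. Huang, and I. Takeuchi. Hierarchical utility calibration for structured multiclass decisions. arXiv:2609.36532, 2026.

M. Hegazy, M. I. Jordan, and A. Dieuleveut. Scalable utility-aware multiclass calibration. arXiv:2510.25458, 2025.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

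J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49, 1962.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

D. V. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48, 1952.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

H. W. J. Reeve. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651, 2024.

R. Rossellini, J. A. Soloff, R. F. Barber, Z. Ren, and R. Willett. Can a calibration metric be both testable and actionable? arXiv:2502.19851, 2025.

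M. J. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 17, 1989.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.

---

# Supplementary Materials

## Organization of the Appendix

Appendix A proves two short lemmas. Appendix B proves the four parts of Theorem 4.1 and then the two propositions.

## A Deferred Lemmas

We first record a case of Hoeffding's (1963) lemma. For a Bernoulli variable $B$ and all real $\lambda$,
$$
\mathbb E e^{\lambda(B-\mathbb EB)}\le e^{\lambda^2/8},\qquad\text{and}\qquad\cosh\lambda\le e^{\lambda^2/2}.\tag{A.1}
$$
Indeed, $\log\mathbb Ee^{\lambda(B-\mathbb EB)}$ and its derivative vanish at $0$. Its second derivative is the variance of a tilted Bernoulli variable, so it is at most $1/4$. The second inequality is the first for a fair $B$, at $2\lambda$.

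For $u\in\mathcal U$ and $t\in\mathbb R$, define
$$
g_{u,t}=A_u\mathbb 1\{V_u\ge t\},\qquad Q=\sup_{u,t}\sum_{i=1}^n\sigma_i\,g_{u,t}(Z_i).
$$

**Lemma A.1 (Symmetrization).** Suppose that $\mathbb Ee^{\lambda Q}\le Ne^{2\lambda^2n}$ for all $\lambda>0$. Then $\mathrm{Err}(\mathcal U)\le\sqrt{128\log(N/\delta)/n}$ with probability at least $1-\delta$.

*Proof.* Let $g$ range over the $g_{u,t}$, and put $W_\pm=\sup_g\pm\sum_i(g(Z_i)-\mathbb Eg)$. The function $A_u\mathbb 1\{V_u\in[s,t]\}$ is the bounded pointwise limit of $g_{u,s}-g_{u,t'}$ as $t'\downarrow t$. Its sample average is therefore within $(W_++W_-)/n$ of its expectation, which gives $n\,\mathrm{Err}(\mathcal U)\le W_++W_-$.

Let $(Z_i')$ be an independent copy of the sample. Write $\mathbb Eg=\mathbb Eg(Z_i')$ and apply Jensen's inequality. Then swap $Z_i$ and $Z_i'$ according to $\sigma_i$, which preserves their joint law. This yields
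$$
\mathbb Ee^{2\lambda W_\pm}\le\mathbb E\exp\Big(2\lambda\sup_g\sum_i\sigma_i\big(g(Z_i)-g(Z_i')\big)\Big)\le\mathbb Ee^{2\lambda(Q+Q')},
$$
where $Q'=\sup_g\sum_i(-\sigma_i)g(Z_i')$ has the law of $Q$. Two applications of $e^{x+y}\le\frac12(e^{2x}+e^{2y})$ now give
$$
\mathbb Ee^{\lambda n\,\mathrm{Err}(\mathcal U)}\le\mathbb Ee^{2\lambda(Q+Q')}\le\mathbb Ee^{4\lambda Q}\le Ne^{32\lambda^2n}.\tag{A.2}
$$
Markov's inequality with $\lambda=\varepsilon/64$ shows that $\mathbb P\{\mathrm{Err}(\mathcal U)>\varepsilon\}\le Ne^{-n\varepsilon^2/128}$. ∎

**Lemma A.2 (Largest Final Sum).** Fix $c_1,\dots,c_n\in[-2,2]$, and let $T_k=\max_{0\le j\le k}\sum_{j<i\le k}\sigma_ic_i$. Then $\mathbb Ee^{\lambda T_n}\le2e^{2\lambda^2n}$ for all $\lambda>0$.

*Proof.* We have $T_0=0$ and $T_k=(T_{k-1}+\sigma_kc_k)_+$. Since $\cosh(x_+)\le\cosh x$, averaging over $\sigma_k$ alone gives
$$
\mathbb E_{\sigma_k}\cosh(\lambda T_k)\le\mathbb E_{\sigma_k}\cosh(\lambda T_{k-1}+\lambda\sigma_kc_k)=\cosh(\lambda T_{k-1})\cosh(\lambda c_k).
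$$
By induction and (A.1), $\mathbb Ee^{\lambda T_n}\le2\,\mathbb E\cosh(\lambda T_n)\le2\cosh(2\lambda)^n\le2e^{2\lambda^2n}$. ∎

## B Proofs

### B.1 Proof of Theorem 4.1(i)

Condition on the sample and index it by increasing $V_u$. Each set $\{i:V_u(Z_i)\ge t\}$ is a final segment of $[n]$, so $Q\le T_n$ with $c_i=A_u(Z_i)$. By Lemma A.2, Lemma A.1 applies with $N=2$.

To compute the estimator, sort the sample, merge points with equal $V_u$, and list the cumulative sums of the residuals, starting from $0$. Up to sign, the sums over intervals are exactly the differences of two entries. Thus $n\widehat{\mathrm{UC}}$ is the largest entry minus the smallest, which gives the stated running time. ∎

**Remark B.1 (Constants).** This remark is not needed for the theorem. Jensen's inequality and (A.2), optimized over $\lambda$, give $\mathbb E\,\mathrm{Err}(\{u\})\le\sqrt{128\log(2)/n}<10/\sqrt n$. McDiarmid's (1989) inequality states that a function of $n$ independent variables, each able to change it by at most $c$, exceeds its mean by more than $c\sqrt{n\log(1/\delta)/2}$ with probability at most $\delta$. Here $c=4/n$, so with probability at least $1-\delta$,
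$$
\mathrm{Err}(\{u\})\le\frac{10}{\sqrt n}+4\sqrt{\frac{\log(1/\delta)}{2n}}.
$$
The proof in Hegazy et al. ends with this bound, with $16$ in place of $10$.

### B.2 Proof of Theorem 4.1(ii)

Condition on the sample, and let $r$ be as in Example 3.3. Let $q_i$ and $y_i$ be the images of $f(X_i)$ and $Y_i$ under the linear map $e_j\mapsto e_{r(f(X_i),j)}$. Both lie in the simplex, and
$$
V_{u_a}(Z_i)=\langle q_i,a\rangle,\qquad A_{u_a}(Z_i)=\langle y_i-q_i,a\rangle.
$$
Let $\mathcal J$ be the family of sets $\{i:\langle q_i,a\rangle\ge t\}$ as $a$ and $t$ vary. A linear function on the cube is largest at a vertex, so
$$
Q\le\max_{J\in\mathcal J}\ \max_{b\in\{-1,1\}^C}\ \sum_{i\in J}\sigma_i\langle y_i-q_i,b\rangle.
$$
All coefficients lie in $[-2,2]$. Bounding a maximum of exponentials by their sum, we get
$$
\mathbb E_\sigma e^{\lambda Q}\le2^C|\mathcal J|\cosh(2\lambda)^n\le2^C|\mathcal J|\,e^{2\lambda^2n}.
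$$

It remains to count $\mathcal J$. Lowering $t$ slightly preserves the set $J$ and removes all equalities. Since $\langle q_i,\mathbf 1\rangle=1$, the set $J$ is then determined by the open cell containing $a-t\mathbf 1$ in the arrangement of hyperplanes $q_1^\perp,\dots,q_n^\perp$.

Let $L(n,d)$ be the largest number of cells cut out by $n$ hyperplanes through the origin of $\mathbb R^d$, with $L(0,d)=L(n,0)=1$. A new hyperplane splits only the cells it meets, and these induce distinct cells within it. Hence $L(n,d)\le L(n-1,d)+L(n-1,d-1)$. By induction and Pascal's rule, for $n\ge C$,
$$
|\mathcal J|\le\sum_{k=0}^C\binom nk\le\Big(\frac nC\Big)^C\Big(1+\frac Cn\Big)^n\le\Big(\frac{en}C\Big)^C.
$$
Apply Lemma A.1 with $N=(2en/C)^C$. ∎

### B.3 Proof of Theorem 4.1(iii)

Condition on the sample. For $c\in[-1,1]^n$, let
$$
\Phi_j(c)=\mathbb E_\sigma\sup_{w\in\mathcal P_j(\mathcal U)}\frac1n\sum_i\sigma_ic_i\,w(X_i).
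$$
This function is convex. By symmetry of the signs, it takes the same value at every vertex of the cube. Therefore $\Phi_j(c)\le\Phi_j(\mathbf 1)$.

Now $A_u=\sum_j(Y-f(X))_j\,u(f(X),e_j)$. With $c^{(j)}_i=(Y_i-f(X_i))_j\in[-1,1]$, subadditivity of the supremum gives
$$
\mathbb E_\sigma\sup_{g\in\mathcal G_{\mathcal U}}\frac1n\sum_i\sigma_ig(Z_i)\le\sum_j\Phi_j(c^{(j)})\le\sum_j\Phi_j(\mathbf 1).
$$
Take the expectation over the sample. ∎

### B.4 Proof of Theorem 4.1(iv)

All norms are in $L^2([0,2])$. Let $F_M$ be the eCDF of the true errors $\mathrm{UC}(f,u_m)$. For $a,b\in[0,2]$ we have $\|\mathbb 1_{[a,2]}-\mathbb 1_{[b,2]}\|=\sqrt{|a-b|}$. The triangle inequality therefore gives
$$
\|\widehat F-F_M\|\le\sqrt{\mathrm{Err}(\mathcal U)}.\tag{B.1}
$$

Put $\xi=F_M-F$ and $\rho=\big(\frac12\int_0^2\xi^2\big)^{1/2}$. The function $z\mapsto\cosh(\lambda\sqrt z)=\sum_k\lambda^{2k}z^k/(2k)!$ is convex on $[0,\infty)$. Each $\xi(x)$ is an average of $M$ independent centered Bernoulli variables. By Jensen's inequality and (A.1),
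$$
\mathbb E\cosh(\lambda\rho)\le\frac12\int_0^2\mathbb E\cosh(\lambda\xi(x))\,dx\le e^{\lambda^2/(8M)}.
$$
Markov's inequality with $\lambda=4Ms$ gives
$$
\mathbb P\{\rho>s\}\le2e^{-\lambda s+\lambda^2/(8M)}=2e^{-2Ms^2}.
$$
Thus $\|F_M-F\|=\sqrt2\,\rho\le\sqrt{\log(2/\delta)/M}$ with probability at least $1-\delta$. Combine this with (B.1) by the triangle inequality and a union bound. ∎

### B.5 Proof of Proposition 3.1

Every nonempty interval is an increasing union of closed intervals, so $|\mathbb E[A\mathbb 1\{V\in I\}]|\le\mathrm{UC}(f,u)$ for intervals of any type. Put
$$
H_t=\mathbb 1\{h(V)\ge t\}-\mathbb 1\{V\ge t\}.
$$
As a function of $V$, this is a difference of two interval indicators. If $h$ is nondecreasing, both intervals are upper segments of $[-1,1]$, so $H_t$ is a single interval indicator up to sign. Hence
$$
\mathbb E[AH_t]\le\begin{cases}2\,\mathrm{UC}(f,u)&\text{if $h$ is monotone,}\\ \mathrm{UC}(f,u)&\text{if $h$ is nondecreasing.}\end{cases}\tag{B.2}
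$$
The loss of a decision $b\in\{0,1\}$ equals $(U-t)_+-(U-t)b$, so the risk gap is $\mathbb E[(U-t)H_t]$. Since $(V-t)H_t\le0$ pointwise, this is at most $\mathbb E[AH_t]$. ∎

### B.6 Proof of Proposition 3.2

Let $K$ be the set of variables $h(V)$ with $h:[-1,1]\to[-1,1]$ nondecreasing. It is convex. It is also closed in $L^2$, because an $L^2$ limit of $h_k(V)$ equals $(\limsup h_k)(V)$ along an almost surely convergent subsequence. Let $G=h(V)$ be the point of $K$ nearest to $U$.

We first check that $G$ is calibrated. For Lipschitz $\varphi$ and small $|s|$, the map $x\mapsto x+s\varphi(x)$ is nondecreasing. Clipping $G+s\varphi(G)$ to $[-1,1]$ puts it in $K$ and does not move it further from $U$. So $s=0$ locally minimizes $\mathbb E(U-G-s\varphi(G))^2$, which gives $\mathbb E[(U-G)\varphi(G)]=0$. Lipschitz functions are dense in $L^2$ of the law of $G$, so $\mathbb E[U\mid G]=G$.

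Finally, $V\in K$ and $K$ is convex, so minimality of $G$ gives $\mathbb E[(U-G)(G-V)]\ge0$. Since $G-V=\int_{-1}^1H_t\,dt$, inequality (B.2) yields
$$
\mathbb E(G-V)^2\le\mathbb E[(U-V)(G-V)]=\int_{-1}^1\mathbb E[AH_t]\,dt\le2\,\mathrm{UC}(f,u).
$$
The bound on $\mathrm{DCU}$ follows from the Cauchy–Schwarz inequality. ∎
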